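\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amsthm,fullpage}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\renewcommand\t{{\scriptscriptstyle\top}}
\newcommand\veps{\varepsilon}
\newcommand\ip[1]{\langle #1 \rangle}
\newcommand\sign{\operatorname{sign}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Near-optimality of sampling for approximate matrix multiplication
with little memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove an unconditional time--space lower bound for approximate matrix
multiplication that allows each factor to be preprocessed separately, in any
way and at no cost.
Suppose an algorithm reads $T$ bits of the preprocessed data, keeps $S$ bits
of working memory, and writes each output entry once.
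If its output has correlation $\rho>0$ with the product of Gaussian matrices
of sizes $d_A\times m$ and $m\times d_B$, then
$TS\log^2(2T)=\Omega(\rho^2d_Ad_Bm)$.
Hence the tradeoff between speed and accuracy achieved by column sampling is
optimal, up to logarithmic factors, among all such algorithms with
polylogarithmic memory.
The bound extends to algorithms that accumulate their output, at the price of
a factor that measures cancellation.
For write-once algorithms it also gives worst-case bounds for Frobenius and
spectral norm error.
The proof applies a new exponential moment bound for coupled Gaussian vectors
at every time scale of the computation.
\end{abstract}

\section{Introduction}

Let $A\in\R^{d_A\times m}$ and $B\in\R^{d_B\times m}$, and suppose an
approximation to $AB^\t$ is wanted.
The scheme of Sarl\'os~\cite{Sar06}, whose spectral norm error was analyzed
by Hsu, Kakade, and Zhang~\cite{HKZ12}, has two stages.
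The first treats each factor by itself: it applies a shared random rotation
and keeps $n$ columns.
The second multiplies the two results with $O(d_Ad_Bn)$ operations.
The first stage takes nearly linear time, and the best possible $n$ for
oblivious sketches is known~\cite{CNW16}.
Our subject is the second stage.
Could a better preprocessing, perhaps nonlinear, followed by an adaptive way
of combining the results, make it substantially cheaper?

Gaussian inputs are the standard test case.
Let $A$ and $B$ have independent $N(0,1)$ entries, so that
$\E\|AB^\t\|_F^2=d_Ad_Bm$, and measure the accuracy of an output $C$ by the
correlation
\[
\rho:=\frac{\E\ip{C,AB^\t}}{\sqrt{d_Ad_Bm\cdot\E\|C\|_F^2}} ,
\]
where $\ip{\cdot,\cdot}$ is the entrywise inner product.
If $\E\|C-AB^\t\|_F^2\le(1-\eta)\E\|AB^\t\|_F^2$ with $\eta>0$, then
$\rho\ge\sqrt\eta$.
Sampling $n\le m$ columns gives $\rho^2=\Theta(n/m)$, so its cost is of order
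$\rho^2d_Ad_Bm$.
This \emph{linear tradeoff} is shared by the standard sampling and sketching
methods~\cite{DKM06,Sar06,Pag13,UW26}.
Algebraic methods beat it~\cite{Str69,UW25}.
We show that any method that beats it by a polynomial factor needs polynomial
working memory or a polynomial amount of cancellation in its output.

The model is as follows.
A \emph{program} of length $T\ge1$ and memory $S\ge1$ has a state in
$\{0,1\}^S$, with a fixed initial value.
At step $t=1,\dotsc,T$ it evaluates a measurable $\{0,1\}$-valued function of
$A$ alone or of $B$ alone.
The function is chosen according to $t$ and the current state.
The step number, the state, and the answer determine the next state and an
\emph{increment} $Z_t\in\R^{d_A\times d_B}$.
The output is $C:=\sum_tZ_t$.
A randomized program is a distribution over programs, so random seeds are
free and shared.
A program is \emph{write-once} if, on every run, each entry is nonzero in at
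most one increment.

Equivalently, $A$ and $B$ are separately turned into read-only tables of any
size, and we count only the bits later read from these tables.
The tables may hold rotations, sketches, quantizations, or anything else.
A word RAM with $w$-bit words that makes $\tau$ reads and has $O(1)$ words of
working memory is a program with $T=\tau w$ and $S=O(w)$.
In particular, the second stage of the scheme above, carried out entry by
entry on machine words, is a write-once program with $T=O(d_Ad_Bnw)$ and
$S=O(w)$.

For an interval $I$ of steps, put $Z_I:=\sum_{t\in I}Z_t$.
On Gaussian inputs, define the \emph{variation} and the \emph{cancellation
factor}
\[
V:=\max_{\mathcal P}\sum_{I\in\mathcal P}\E\|Z_I\|_F^2
\qquad\text{and}\qquad
\Lambda:=\frac{V}{\E\|C\|_F^2}\ge1 ,
\]
where $\mathcal P$ ranges over partitions of $\{1,\dotsc,T\}$ into intervals.
We have $\Lambda=1$ whenever $\E\ip{Z_s,Z_t}=0$ for all $s\ne t$.
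This includes write-once programs, and programs that write each entry once in
a rotated basis.
Theorem~\ref{thm:main} shows that every program with $\rho>0$ satisfies
\begin{equation}\label{eq:tradeoff}
\Lambda\cdot T\cdot S=\Omega\biggl(\frac{\rho^2\,d_Ad_Bm}{\log^2(2T)}\biggr).
\end{equation}
For example, a write-once program with polylogarithmic memory needs $d^3$
reads, up to logarithmic factors, to achieve even $\rho=0.01$ on $d\times d$
matrices.
Proposition~\ref{prop:tight} shows that \eqref{eq:tradeoff} is sharp up to
the logarithm when $\Lambda=1$, for memory up to order
$\min\{d_B,\rho^2m\}$.

Neither $S$ nor $\Lambda$ can be removed from \eqref{eq:tradeoff}.
For $d\times d$ matrices, multiplying the two sign matrices exactly gives
$\rho=2/\pi$.
A write-once program can do this with $T=S=2d^2$.
Strassen's algorithm can do it with $T=O(d^{\log_27}\log d)$ and
$S=O(\log d)$, by reading its linear forms from the tables and emitting one
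increment per scalar product.
Thus our result is not a time lower bound for unrestricted algorithms.

Lower bounds on the size of sketches or quantizations for approximate
products appear in~\cite{CW09,CNW16,OP24}; such bounds cannot exceed the size
of the input.
Time--space tradeoffs for \emph{exact} products go back to
Yesha~\cite{Yes84} and Abrahamson~\cite{Abr91}, whose algorithms read raw
entries.
The closest earlier results are the communication--space tradeoffs
of~\cite{BTY94,Kla04}, which give a cubic bound on the product of
communication and space for exact multiplication over finite fields.
We know of no earlier bound of this kind for approximate real products.
For bilinear algorithms, conflicts between speed and numerical stability are
known~\cite{Mil75,Pre26}.
The case of a single inner product is related to the gap-Hamming
problem~\cite{CR12} and to interactive estimation of a
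correlation~\cite{HLPS19}.
From these two works we borrow the idea of comparing independent inputs with
slightly correlated ones.

The tradeoffs for exact products follow Borodin and Cook~\cite{BC82}: they
cut the computation into segments of one length and show that a segment is
very unlikely to produce many correct outputs.
This is not enough here, because a short segment can produce many
\emph{slightly} correct outputs.
We instead use segments of all dyadic lengths and compare each with its
parent.
The tree over time is reminiscent of~\cite{PD06}, although the quantity
charged to its nodes is different.

\section{Analysis}

We write $\gamma$ for the standard Gaussian measure on $\R^D$, and
$\|\cdot\|$ for the Euclidean norm of a vector or the spectral norm of a
matrix.
The stable rank of a nonzero matrix $A$ is $\|A\|_F^2/\|A\|^2$.

\begin{theorem}\label{thm:main}
Let $A\in\R^{d_A\times m}$ and $B\in\R^{d_B\times m}$ have independent
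$N(0,1)$ entries.
The output $C$ of any randomized program with length $T$, memory $S$, and
variation $V<\infty$ satisfies
\[
\E\ip{C,AB^\t}\le1200\,\log_2(2T)\,\sqrt{TSV} .
\]
\end{theorem}

The right-hand side has no explicit dependence on the dimensions.
Substituting $V=\Lambda\,\E\|C\|_F^2$ gives \eqref{eq:tradeoff}.
The theorem also applies to the usual worst-case guarantees.

\begin{corollary}\label{cor:worst}
There are absolute constants $c,\veps_0>0$ such that the following holds for
every $\veps\in(0,\veps_0]$ and every randomized write-once program with
length $T$ and memory $S$.
\begin{enumerate}
\item[(a)] Let $m\ge1/\veps^2$.
Suppose that for all $A$ and $B$, with probability at least $0.95$,
$\|C-AB^\t\|_F\le\veps\|A\|_F\|B\|_F$.
Then
\[ TS\log_2^2(2T)\ge c\,\frac{d_Ad_B}{\veps^2} . \]
\item[(b)] Let $d_A=d_B=d$, $2\le k_A\le k_B$, and
$\min\{d,m\}\ge k_B/\veps$.
Suppose that for all $A$ and $B$ of stable ranks at most $k_A$ and $k_B$,
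with probability at least $0.95$, $\|C-AB^\t\|\le\veps\|A\|\|B\|$.
Then
\[ TS\log_2^2(2T)\ge c\,\frac{d\,k_Ak_B}{\veps^2} . \]
\end{enumerate}
\end{corollary}

For polylogarithmic memory, part (a) matches the cost of multiplying
$O(1/\veps^2)$ sampled columns~\cite{DKM06,Sar06} up to logarithmic factors.
In the same sense, part (b) matches the second stage of the scheme
in~\cite{HKZ12} when the stable ranks are proportional to $d$.
For smaller stable ranks, that scheme costs more than the bound in (b).

Three lemmas are used to prove Theorem~\ref{thm:main}.
Lemma~\ref{lem:coupling} restores a conditioned Gaussian vector to an
unconditioned one by a short displacement.
Lemma~\ref{lem:key}, the main step, bounds the effect of two such
displacements on a bilinear form.
Lemma~\ref{lem:max} pays for not knowing the state of the program.

The first lemma is an exponential form of Talagrand's transportation
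inequality~\cite{Tal96} for sets.
We use the standard argument with F\"ollmer's drift (see~\cite{Leh13}).

\begin{lemma}\label{lem:coupling}
Let $E\subseteq\R^D$ be measurable with $p:=\gamma(E)>0$.
There is a coupling of $x\sim\gamma(\cdot\mid E)$ and $g\sim\gamma$ such that
\[ \E\exp\bigl(\|x-g\|^2/8\bigr)\le p^{-1/2} . \]
\end{lemma}
\begin{proof}
Let $(X_t)_{0\le t\le1}$ be a standard Brownian motion in $\R^D$, with
filtration $(\mathcal F_t)$, and let $Q$ be its law conditioned on
$X_1\in E$.
The density process $L_t:=\Pr[X_1\in E\mid\mathcal F_t]/p$ is a continuous
martingale and is positive on $[0,1]$, $Q$-almost surely.
While it is positive, we can write $dL_t=L_t\,b_t^\t dX_t$ with $b$
predictable.
By Girsanov's theorem, $Y_t:=X_t-\int_0^tb_s\,ds$ is a Brownian motion under
$Q$.
By It\^o's formula, $Q$-almost surely,
\[
\ln(1/p)=\ln L_1=\int_0^1b_t^\t dY_t+\frac12\int_0^1\|b_t\|^2\,dt .
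\]
A stochastic exponential is a supermartingale, so
\[
1\ge\E_Q\exp\biggl(-\frac12\int_0^1b_t^\t dY_t
-\frac18\int_0^1\|b_t\|^2\,dt\biggr)
=p^{1/2}\,\E_Q\exp\biggl(\frac18\int_0^1\|b_t\|^2\,dt\biggr) .
\]
Take $x:=X_1$ and $g:=Y_1$, and note that
$\|x-g\|^2\le\int_0^1\|b_t\|^2\,dt$.
\end{proof}

In the next lemma, both displacements have length about $\sqrt\ell$, so their
inner product could a priori be of order $\ell$.
The lemma shows that the resulting change in the bilinear form is only of
order $\sqrt\ell$.

\begin{lemma}\label{lem:key}
Let $x,y,g,h$ be random vectors in $\R^D$, let $R$ be a discrete random
variable, and let $M\in\R^{D\times D}$ be a function of $R$ with
$\|M\|\le1$.
Put $u:=x-g$ and $v:=y-h$, and assume that
\begin{enumerate}
\item[(i)] $(x,y)$ has law $\gamma\otimes\gamma$ and is independent of $M$;
\item[(ii)] given $R$, the pairs $(x,g)$ and $(y,h)$ are independent, and
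each of $g$ and $h$ has law $\gamma$;
\item[(iii)] $\E\exp\bigl((\|u\|^2+\|v\|^2)/32\bigr)\le e^\ell$.
\end{enumerate}
Then, for $0<s\le1/150$,
\[
\E\exp\bigl(s(x^\t My-g^\t Mh)\bigr)\le\exp(1250\,s^2\ell) .
\]
\end{lemma}
\begin{proof}
We first reduce to $M=I$.
In a singular value decomposition of $M$, replace each singular value by a
fresh random sign with that mean.
This gives an orthogonal matrix $O$ whose conditional mean, given all the
original variables, is $M$.
By Jensen's inequality it suffices to prove the bound for $O$.
By (i), $O$ is independent of $(x,y)$.
Hence the assumptions remain true when $(y,h,R,M)$ is replaced by
$(Oy,Oh,(R,O),I)$.
From now on $M=I$.

By (iii) and Jensen's inequality,
\begin{equation}\label{eq:disp}
\E e^{a\|u\|^2}\le e^{32a\ell}
\quad\text{and}\quad
\E e^{a\|v\|^2}\le e^{32a\ell}
\qquad\text{for }0\le a\le1/32 .
\end{equation}
Put $t:=3s\le1/50$.
Our main task is to bound $\E e^{t\,u^\t v}$.
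We do this under a measure that correlates $g$ and $h$, and then remove the
correlation.

Let $\kappa:=3t$, and define $\theta\in(0,1)$ by
$\theta/(1-\theta^2)=\kappa$, so that $\theta\le3t$.
A pair of standard Gaussian vectors with cross-covariance $\theta I$ has
density $e^{\lambda}$ with respect to $\gamma\otimes\gamma$, where
\[
\lambda(a,b):=-\frac D2\ln(1-\theta^2)+\kappa\,a^\t b
-\frac{\kappa\theta}2\bigl(\|a\|^2+\|b\|^2\bigr) .
\]
Let $Q$ be the probability measure with density $e^{\lambda(g,h)}$ with
respect to the original one.
By (ii), each of $(R,g,u)$ and $(R,h,v)$ has the same law under $Q$ as
before.
Moreover, under $Q$, the vector $h-\theta g$ is $N(0,(1-\theta^2)I)$ given
$(R,g,u)$, and so is $g-\theta h$ given $(R,h,v)$.
Expanding $\Delta:=\lambda(x,y)-\lambda(g,h)$ gives
\[
\kappa\,u^\t v=\Delta+U+U' ,
\]
where
\[
U:=\frac{\kappa\theta}2\|u\|^2-\kappa\,u^\t(h-\theta g)
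\qquad\text{and}\qquad
U':=\frac{\kappa\theta}2\|v\|^2-\kappa\,v^\t(g-\theta h) .
\]
By (i), $\E_Qe^\Delta=\E e^{\lambda(x,y)}=1$.
Since $\kappa^2(1-\theta^2)=\kappa\theta\le9t^2$, Gaussian integration and
\eqref{eq:disp} give
$\E_Qe^U=\E e^{\kappa\theta\|u\|^2}\le e^{288t^2\ell}$.
The same bound holds for $U'$.
H\"older's inequality with three equal exponents now yields
\begin{equation}\label{eq:underQ}
\E_Qe^{t\,u^\t v}\le e^{192t^2\ell} .
\end{equation}

To return to the original measure, we write $e^{t\,u^\t v}$ as a mixture of
positive products.
If $w\sim\gamma$ is independent of everything else, then
\[
e^{t\,u^\t v}=\E_w\bigl[\phi_w(u)\phi_w(v)\bigr],
\qquad
\phi_w(a):=\exp\bigl(\sqrt t\,w^\t a-t\|a\|^2/2\bigr) .
\]
For fixed $R$ and $w$, define $f_1(g):=\E[\phi_w(u)\mid R,w,g]$ and
$f_2(h):=\E[\phi_w(v)\mid R,w,h]$.
For $p>0$, put $F_p:=\|f_1\|_{L^p(\gamma)}\|f_2\|_{L^p(\gamma)}$, a function
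of $(R,w)$.
We estimate its mean for three values of $p$.

First, (ii) gives $\E F_1=\E e^{t\,u^\t v}$.

Second, we use Borell's reverse hypercontractive inequality~\cite{Bor82} in
its two-function form (cf.~\cite{MOS13}).
It states that if $(g,h)$ are standard Gaussian vectors with cross-covariance
$\theta I$ and $f_1,f_2\ge0$, then
\[
\E[f_1(g)f_2(h)]\ge
\|f_1\|_{L^{1-\theta}(\gamma)}\|f_2\|_{L^{1-\theta}(\gamma)} .
\]
The density of $Q$ depends only on $(g,h)$, so the conditional law of $(u,v)$
given $(R,g,h)$ is the same under both measures.
Applying the inequality for each $(R,w)$ therefore gives
$\E F_{1-\theta}\le\E_Qe^{t\,u^\t v}$.

Third, $\E_w\phi_w(a)^2=e^{t\|a\|^2}$.
By the Cauchy--Schwarz and Jensen inequalities and \eqref{eq:disp},
\[
\E F_2\le\bigl(\E e^{t\|u\|^2}\,\E e^{t\|v\|^2}\bigr)^{1/2}\le e^{32t\ell} .
\]

Let $\beta:=2\theta/(1+\theta)\le6t$.
Then $(1-\beta)/(1-\theta)+\beta/2=1$, so
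$F_1\le F_{1-\theta}^{1-\beta}F_2^\beta$ by interpolation of $L^p$ norms.
Using H\"older's inequality and \eqref{eq:underQ}, we obtain
\[
\E e^{t\,u^\t v}\le(\E F_{1-\theta})^{1-\beta}(\E F_2)^\beta
\le e^{384t^2\ell} .
\]

Finally, $x^\t y-g^\t h=u^\t v+u^\t h+g^\t v$.
By (ii) and \eqref{eq:disp},
$\E e^{t\,u^\t h}=\E e^{t^2\|u\|^2/2}\le e^{16t^2\ell}$, and the same bound
holds for $g^\t v$.
H\"older's inequality gives
\[
\E e^{s(x^\t y-g^\t h)}\le\exp\bigl((384+16+16)t^2\ell/3\bigr)
=\exp(1248\,s^2\ell) . \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:max}
Let $S\ge1$ and $s>0$.
Let $\{W_\pi\}$ be a family of at most $4^S$ random variables, each
satisfying $\E e^{sW_\pi}\le e^S$.
Then $W_*:=\max\{0,\max_\pi W_\pi\}$ satisfies $(\E W_*^2)^{1/2}\le5S/s$.
\end{lemma}
\begin{proof}
We have $\E e^{sW_*}\le1+4^Se^S\le e^{3S}$, so
$\Pr[sW_*>3S+a]\le e^{-a}$ for $a\ge0$.
Hence $s(\E W_*^2)^{1/2}\le3S+\sqrt2\le5S$.
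\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
List the entries of $A$ and $B$ as vectors $x$ and $y$.
Append unused Gaussian coordinates if necessary, so that both lie in $\R^D$,
and write $\Phi(x,y):=AB^\t$.
For $Z\in\R^{d_A\times d_B}$, define the matrix $M_Z$ by
\[
\ip{Z,\Phi(a,b)}=\|Z\|_F\cdot a^\t M_Z\,b
\qquad\text{for all }a,b\in\R^D ,
\]
with $M_0:=0$.
Since $\|AB^\t\|_F\le\|A\|_F\|B\|_F$, we have $\|M_Z\|\le1$.

At most $2^T$ states are reachable at any given step, so we may assume
$S\le T$.
Append idle steps to make the length $T'=2^JS$, where $J\ge0$ is an integer
and $T\le T'<2T$.
For $0\le j\le J$, divide the steps into consecutive \emph{blocks of level
$j$}, each of length $2^jS$.
These blocks form a binary tree.
Until the last paragraph of the proof, fix the random seed, and put
\[ V_j:=\sum_{I\text{ of level }j}\E\|Z_I\|_F^2 . \]

\emph{Rectangles and couplings.}
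Take a block $I$ and any state $\sigma$, and run the steps of $I$ on $(x,y)$
starting from $\sigma$.
Each query depends on $x$ alone or on $y$ alone.
So the inputs that produce a given sequence of answers form a rectangle
$E\times F$, and these rectangles partition $\R^D\times\R^D$ into at most
$2^{|I|}$ parts.
Let $R_{I,\sigma}$ be the part containing $(x,y)$.
Let $Z_{I,\sigma}$ be the sum of the increments in this run; it is a function
of $R_{I,\sigma}$.
Let $\sigma_I$ be the state at the start of $I$ in the actual computation,
and put $R_I:=R_{I,\sigma_I}$.
Then $Z_I=Z_{I,\sigma_I}$.
Only finitely many rectangles occur below, so we may ignore those of measure
zero.

For each set $E$ of positive measure, fix a coupling from
Lemma~\ref{lem:coupling}.
Realize it by a measurable map $\psi_E$, so that $(x,\psi_E(x,\xi))$ has the
law of the coupling when $x\sim\gamma(\cdot\mid E)$ and $\xi$ is independent
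and uniform on $[0,1]$.
Let $\xi$ and $\xi'$ be uniform on $[0,1]$, independent of each other and of
$(x,y)$.
For a rectangle $R=E\times F$ containing $(x,y)$, define
\begin{gather*}
g(R):=\psi_E(x,\xi),\qquad h(R):=\psi_F(y,\xi'),\qquad
N(R):=\Phi\bigl(g(R),h(R)\bigr), \\
\delta(R):=\|x-g(R)\|^2+\|y-h(R)\|^2 .
\end{gather*}
Suppose $R$ is the part containing $(x,y)$ in a \emph{fixed} partition into
at most $2^\ell$ rectangles.
Then, given $R$, the pairs $(x,\xi)$ and $(y,\xi')$ are independent, and
$g(R)$ and $h(R)$ are independent with law $\gamma$.
Also, Lemma~\ref{lem:coupling} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:partition}
\E e^{\delta(R)/8}\le\sum_{E\times F}\bigl(\gamma(E)\gamma(F)\bigr)^{1/2}
\le2^{\ell/2} .
\end{equation}
These facts apply to $R_{I,\sigma}$ for fixed $\sigma$.
They need not apply to $R_I$, because $\sigma_I$ depends on the input.

\emph{Decomposition.}
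Write $I_0$ for the root of the tree and $I^+$ for the parent of a block
$I\ne I_0$.
The increment of a block is the sum of the increments of its children, so the
following identity telescopes:
\begin{equation}\label{eq:telescope}
\ip{C,\Phi(x,y)}
=\ip{C,N(R_{I_0})}
+\sum_{I\ne I_0}\ip{Z_I,N(R_I)-N(R_{I^+})}
+\sum_{I\text{ of level }0}\ip{Z_I,\Phi(x,y)-N(R_I)} .
\end{equation}
The initial state is fixed, so $R_{I_0}$ does come from a fixed partition.
Given $R_{I_0}$, the matrix $C$ is constant and $N(R_{I_0})$ has mean zero.
Thus the first term on the right has mean zero.

\emph{A block and its parent.}
Let $I\ne I_0$ have length $\ell\ge S$, and let $I'$ be its sibling.
For a fixed pair of states $\pi=(\sigma,\sigma')$, put
\[
R_1:=R_{I,\sigma},\qquad R_2:=R_{I,\sigma}\cap R_{I',\sigma'},\qquad
M:=M_{Z_{I,\sigma}},
\]
and
\[ W_\pi:=g(R_1)^\t Mh(R_1)-g(R_2)^\t Mh(R_2) . \]
The rectangles $R_1$ and $R_2$ come from fixed partitions into at most
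$2^\ell$ and $2^{2\ell}$ parts, and the second partition refines the first.
We apply Lemma~\ref{lem:key} with
$\bigl(g(R_1),h(R_1),g(R_2),h(R_2),R_2\bigr)$ in place of $(x,y,g,h,R)$.

Assumption (i) holds because $M$ is a function of $R_1$, and
$(g(R_1),h(R_1))$ has law $\gamma\otimes\gamma$ given $R_1$.
For (ii), condition on $R_2$, which determines $R_1$.
Then $g(R_1)$ and $g(R_2)$ are functions of $(x,\xi)$, while $h(R_1)$ and
$h(R_2)$ are functions of the independent pair $(y,\xi')$.
Each of $g(R_2)$ and $h(R_2)$ has law $\gamma$.
For (iii), we have $\|u\|^2+\|v\|^2\le2\delta(R_1)+2\delta(R_2)$, so by
\eqref{eq:partition},
\[
\E e^{(\|u\|^2+\|v\|^2)/32}
\le\bigl(\E e^{\delta(R_1)/8}\,\E e^{\delta(R_2)/8}\bigr)^{1/2}
\le2^{3\ell/4}\le e^\ell .
\]
With $s:=\sqrt{S/\ell}/150$, Lemma~\ref{lem:key} gives
$\E e^{sW_\pi}\le e^S$.
There are $4^S$ pairs $\pi$, so Lemma~\ref{lem:max} gives
$(\E W_*^2)^{1/2}\le750\sqrt{S\ell}$.

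Now consider the actual pair $\pi=(\sigma_I,\sigma_{I'})$.
The state at the midpoint of $I^+$ is determined by the state at its start
and the answers in its first half.
Hence $R_{I^+}=R_I\cap R_{I'}$, whichever of $I$ and $I'$ comes first.
It follows that
\[
\ip{Z_I,N(R_I)-N(R_{I^+})}=\|Z_I\|_F\,W_{(\sigma_I,\sigma_{I'})}
\le\|Z_I\|_F\,W_* .
\]
The level $j$ of $I$ has $T'/\ell$ blocks.
By two applications of the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:level}
\sum_{I\text{ of level }j}\E\ip{Z_I,N(R_I)-N(R_{I^+})}
\le750\sqrt{S\ell}\cdot\sqrt{\frac{T'}{\ell}V_j}
=750\sqrt{T'SV_j} .
\end{equation}

\emph{The shortest blocks.}
Let $I$ have length $S$, and fix a state $\sigma$.
Put $R:=R_{I,\sigma}$, $M:=M_{Z_{I,\sigma}}$, $g:=g(R)$, $h:=h(R)$,
$u:=x-g$, and $v:=y-h$.
Here $M$ need not be independent of $(x,y)$, but a crude estimate suffices:
\[
W_\sigma:=x^\t My-g^\t Mh\le u^\t Mh+g^\t Mv+\delta(R)/2 .
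\]
Given $R$ and $u$, the vector $h$ has law $\gamma$.
So $\E e^{u^\t Mh/4}\le\E e^{\|u\|^2/32}\le\E e^{\delta(R)/8}$, and the same
holds for $g^\t Mv$.
By H\"older's inequality and \eqref{eq:partition},
$\E e^{W_\sigma/12}\le2^{S/2}\le e^S$.
Lemma~\ref{lem:max} gives $(\E W_*^2)^{1/2}\le60S$.
Taking $\sigma=\sigma_I$ and summing as before,
\begin{equation}\label{eq:bottom}
\sum_{I\text{ of level }0}\E\ip{Z_I,\Phi(x,y)-N(R_I)}\le60\sqrt{T'SV_0} .
\end{equation}

Insert \eqref{eq:level} and \eqref{eq:bottom} into \eqref{eq:telescope}, and
average over the seed.
The blocks do not depend on the seed, so the average of each $\sqrt{V_j}$ is
at most $\sqrt V$.
Since $J\le\log_2(2T)$ and $T'<2T$,
\[
\E\ip{C,AB^\t}\le(750J+60)\sqrt{2TSV}\le1200\log_2(2T)\sqrt{TSV} . \qedhere
\]
\end{proof}

The proof uses only that $\Phi$ is bilinear with
$\|\Phi(a,b)\|_F\le\|a\|\|b\|$, so the theorem holds for every such map.
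It also holds for uniformly random sign matrices, with the constant
multiplied by $\pi/2$.
To see this, run the program on the signs of Gaussian matrices, and use
$\E[a\mid\sign(a)]=\sqrt{2/\pi}\,\sign(a)$ for $a\sim N(0,1)$.

\begin{proof}[Proof of Corollary~\ref{cor:worst}]
Let $G\in\R^{p\times r}$ and $H\in\R^{q\times r}$ have independent $N(0,1)$
entries, and put $Y:=GH^\t$.
Suppose that a write-once program on $(G,H)$ has an output $C'$ with
\begin{equation}\label{eq:success}
\Pr\bigl[\|C'-Y\|_F\le\sqrt{pqr}/20\bigr]\ge15/16 .
\end{equation}
We claim that $TS\log_2^2(2T)=\Omega(pqr)$.

Replace each entry of each increment by its sign, with $\sign(0):=0$.
This gives a write-once program with output $\sign(C')$ and variation at most
$pq$.
Let $\|\cdot\|_1$ denote the sum of the absolute values of the entries.
On the event in \eqref{eq:success},
\[
\ip{\sign(C'),Y}\ge\|Y\|_1-2\|C'-Y\|_1\ge\|Y\|_1-pq\sqrt r/10 .
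\]
Off that event, $\ip{\sign(C'),Y}\ge-\|Y\|_1$.
Each entry of $Y$ has second moment $r$, so the failure event contributes at
most $pq\sqrt r/4$ to $\E\|Y\|_1$.
Also $\E|Y_{ij}|=\sqrt{2/\pi}\,\E\|a\|\ge(2/\pi)\sqrt r$, where $a$ is a row
of $G$.
Therefore
\[
\E\ip{\sign(C'),Y}\ge\Bigl(\frac2\pi-\frac12-\frac1{10}\Bigr)pq\sqrt r
\ge\frac{pq\sqrt r}{30} ,
\]
and the claim follows from Theorem~\ref{thm:main}.
It remains to obtain \eqref{eq:success} in each case.
Put $c_1:=1/12800$ and $\veps_0:=c_1/4$.

For (a), take $p:=d_A$, $q:=d_B$, and
$r:=\lfloor1/(32000\veps^2)\rfloor\ge1$.
Form $A$ and $B$ by padding $G$ and $H$ with zero columns.
By Markov's inequality, $\|G\|_F^2\|H\|_F^2\le80pqr^2$ except with
probability $1/80$.
When this holds and the program succeeds, the error is at most
$\veps\sqrt{80r}\sqrt{pqr}\le\sqrt{pqr}/20$.
Since $0.05+1/80=1/16$, we have \eqref{eq:success}.

For (b), take $p:=\lfloor c_1k_A/\veps\rfloor$,
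$r:=\lfloor c_1k_B/\veps\rfloor$, and $q:=d-1$.
Then $3k_A\le p\le r\le\min\{q,m-1\}$ and $r\ge3k_B$.
Let $A$ and $B$ be the matrices
\[
\begin{bmatrix}1&0\\0&\alpha G\end{bmatrix}
\quad\text{and}\quad
\begin{bmatrix}1&0\\0&\beta H\end{bmatrix},
\qquad
\alpha^2:=\frac{k_A}{640pr},\quad\beta^2:=\frac{k_B}{640qr},
\]
padded with zeros to size $d\times m$.
We use the standard bounds $\E\|G\|^2\le(\sqrt p+\sqrt r)^2+1\le5r$ and
$\E\|H\|^2\le5q$.
By Markov's inequality, each of
\[
\|\alpha G\|_F^2\le k_A/2,\qquad\|\beta H\|_F^2\le k_B/2,\qquad
\|\alpha G\|\le1,\qquad\|\beta H\|\le1
\]
fails with probability at most $1/320$.
When all four hold, $\|A\|=\|B\|=1$ and the stable ranks are at most $k_A$
and $k_B$.
Let $C'$ be the $p\times q$ block of $C$ corresponding to $\alpha\beta Y$,
divided by $\alpha\beta$.
This block has $p$ rows, so if the program also succeeds, then
\[
\|C'-Y\|_F\le\frac{\veps\sqrt p}{\alpha\beta}
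=640\,\veps\sqrt{\frac{pr}{k_Ak_B}}\sqrt{pqr}\le\frac{\sqrt{pqr}}{20} .
\]
Thus \eqref{eq:success} holds, and $pqr=\Omega(d\,k_Ak_B/\veps^2)$.
\end{proof}

Finally, table lookup in the style of the Four Russians method shows that the
dependence on $S$ in \eqref{eq:tradeoff} is the right one.

\begin{proposition}\label{prop:tight}
Let $S$ and $n$ be positive integers such that $S$ divides both $n$ and
$d_B$, and $n\le m$.
There is a program with memory $S$ and
\[
T=\frac{2d_Ad_Bn}{S},\qquad\Lambda=1,\qquad\rho=\frac2\pi\sqrt{\frac nm} .
\]
A write-once program achieves the same $T$ and $\rho$ with memory
$O(S\log(2n))$.
\end{proposition}
\begin{proof}
Split the first $n$ columns into chunks of $S$ columns, and split the rows of
$B$ into groups of $S$ rows.
For each row $i$ of $A$, each group, and each chunk, do the following.
Let $a\in\R^S$ be row $i$ restricted to the chunk, and load $\sign(a)$ into
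memory in $S$ steps.
For each row $j$ in the group, with restriction $b\in\R^S$, query the sign of
$\sign(a)^\t b$ and add it to $C_{ij}$.
Given the state, this query is a function of $B$ alone.
The total number of steps is $d_A\cdot(d_B/S)\cdot(n/S)\cdot2S$.

The increments to one entry are independent uniform signs, and increments to
different entries are orthogonal.
So $\Lambda=1$ and $\E\|C\|_F^2=d_Ad_Bn/S$.
For each chunk,
\[
\E\bigl[\sign(\sign(a)^\t b)\cdot a^\t b\bigr]
=\sqrt{\frac2\pi}\cdot\frac{\E\|a\|_1}{\sqrt S}=\frac2\pi\sqrt S ,
\]
which gives the stated value of $\rho$.
For the write-once version, keep the $S$ running sums of the current group in
memory and emit them after the last chunk.
\end{proof}

\subsection*{References}
{\def\section*#1{}
}

\end{document}
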